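# When Is a Fixed Production Cycle Distributionally Robust? Long-Run Two-Stage Lot-Sizing with Convex Demand Autocovariance

Claude

*Autonomous unpublished manuscript*

This paper asks whether equal intervals between setups remain optimal in the distributionally robust two-stage lot-sizing model of Zhang et al. (2016). We consider stationary costs, a constant estimated mean, a summable convex autocovariance $\gamma$, and an ambiguity radius proportional to the square root of the horizon. The criterion is long-run cost per period, and lost sales, backlogging and no backlogging are all covered. We prove that, for each setup frequency, spacing the setups as evenly as possible minimizes both the mean and the variance of cost. If $\gamma$ is completely monotone, as for positively correlated AR(1) demand, then a fixed cycle, or no production at all, is optimal. If $\gamma_k=o(k^{-2})$, then some periodic schedule is optimal, but it may need two interval lengths. This decay rate is sharp: we construct an instance with $\gamma_k=O(k^{-2})$ whose only optimal setup frequency is $(\sqrt5-1)/2$, so that no periodic schedule is optimal.

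*Key words:* distributionally robust optimization; two-stage lot-sizing; economic order quantity; demand correlation; balanced sequences

## 1. Introduction

When costs and demand are constant, it is optimal in the long run to produce at equal intervals. This principle underlies the economic order quantity of Harris (1913) and holds in the stationary model of Wagner and Whitin (1958). The reason is that total cost is a sum over production cycles, so the cycle with the lowest cost per period should be repeated.

Zhang et al. (2016) introduce a distributionally robust model (DRM) in which setups are fixed first and quantities are chosen after demand is observed. The mean demand lies in an ellipsoid of radius $\epsilon$ shaped by a covariance matrix $\Sigma$. They show that the worst-case expected cost is the nominal cost plus $\epsilon\sqrt{q^{\mathrm T}\Sigma q}$, where $q_t$ is the unit cost of serving period $t$. They also give a parametric search method, with polynomial time subproblem algorithms for certain banded matrices $\Sigma$. The risk term couples different cycles, so the classical argument no longer applies. We ask whether its conclusion survives: *if all the data of the DRM are stationary, should setups be equally spaced, or even periodic?*

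To our knowledge, this question has not been studied. Hedenstierna and Disney (2016) optimize the length of an order cycle under autocorrelated demand, but take a constant cycle as given. Anily et al. (1998) prove that cyclic policies are optimal in a maintenance and replenishment model whose costs are additive over time.

The closest mathematical results concern evenly spaced binary sequences, also called balanced sequences. Hajek (1985) and Altman et al. (2000) prove their optimality for multimodular costs. Hubbard (1978) and Pokrovsky and Uimin (1978) prove it for particles with a convex pair repulsion, and Jędrzejewski and Miękisz (2000) treat certain nonconvex modifications. The pair result covers our variance term when stock is never carried and unserved demand is lost. Once stock is carried, $q_t$ is a minimum over setups, and $q^{\mathrm T}\Sigma q$ is no longer a sum over pairs of setups. Nor can the products $q_tq_{t+k}$ be treated separately, since even spacing need not minimize their averages (section 4.1).

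The square root also matters. For strictly convex pair repulsions, Bak and Bruinsma (1982) show that the optimal density passes through all values, rational and irrational, as the price of a particle varies. The mean-variance subproblems of the DRM behave in this way under AR(1) demand. We show that the DRM itself does not. Complete monotonicity is known to produce periodic ground states in other systems (Giuliani et al. 2006), but here it does so only in combination with the square root.

Our results concern long-run cost per period, with stationary data, a summable convex autocovariance $\gamma$, and $\epsilon=\kappa\sqrt T$ over $T$ periods. The contributions are the following.

1. Evenly spaced schedules minimize both the mean and the variance of cost at each setup frequency. The DRM therefore reduces to the choice of one number (Theorem 1). This also holds for nonlinear holding and backlogging costs.
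2. If $\gamma$ is completely monotone, a fixed cycle or no production is optimal, whatever the costs and the value of $\kappa$ (Theorem 2).
3. If $\gamma_k=o(k^{-2})$, a periodic schedule is optimal (Theorem 3). Under $\gamma_k=O(k^{-2})$, every periodic schedule can be suboptimal (Theorem 4).

Section 2 states the model and reduces it to one dimension. Section 3 treats fixed and periodic cycles. Section 4 gives counterexamples, and section 5 concludes.

## 2. Models and Reformulations

### 2.1. The Stationary DRM

Let $c>0$ be the setup cost and $\mu>0$ the estimated mean demand per period. Serving one unit in period $t$ from a setup in period $k$ costs $\theta(t-k)$. With production cost $p$, holding cost $h>0$ and penalty $\pi>0$, the three models of Zhang et al. (2016) are as follows.

| Model | $\theta(a)$ for $a\ge0$ | $\theta(a)$ for $a<0$ |
|---|---|---|
| No backlogging (LS-NB) | $p+ha$ | $\infty$ |
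| Backlogging (LS-B) | $p+ha$ | $p-\pi a$ |
| Lost sales (LS-LS), $\pi\ge p$ | $\min\{p+ha,\pi\}$ | $\pi$ |

We allow any $\theta:\mathbb Z\to[0,\infty]$ that is nonincreasing on $a\le0$, is finite and nondecreasing on $a\ge0$, and has the same limit $\theta_\infty\le\infty$ in both directions. A *schedule* is a set $S$ of setup periods. Its unit costs are $q_t(S)=\min_{k\in S}\theta(t-k)$, with $q_t(\emptyset)=\theta_\infty$.

Let $\Sigma_{s,t}=\gamma_{s-t}$, where $\gamma_{-k}=\gamma_k$ and $\gamma_0>0$. Unless stated otherwise, $\gamma$ is summable and *convex*, meaning that $w_L=\gamma_{L-1}-2\gamma_L+\gamma_{L+1}\ge0$ for all $L\ge1$. Summing twice gives the discrete form of the representation of Pólya (1949):

$$\gamma_k=\sum_{L\ge1}w_L(L-|k|)_+,\qquad \Gamma:=\sum_{k\in\mathbb Z}\gamma_k=\sum_{L\ge1}w_LL^2. \tag{1}$$

We fix $\kappa=\epsilon/\sqrt T>0$. This is the index reported in the experiments of Zhang et al. (2016), and it keeps the risk term of the same order as the nominal cost. The worst-case expected cost of $S\subseteq\{1,\dots,T\}$ is

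$$C_T(S)=c|S|+\mu\sum_{t=1}^Tq_t+\kappa\sqrt T\Big(\sum_{s,t=1}^T\gamma_{s-t}q_sq_t\Big)^{1/2}. \tag{2}$$

Zhang et al. (2016) derive this formula for ellipsoids inside $\mathbb R^T_+$. That restriction is unnecessary here. Since $\gamma\ge0$, the maximizing mean $\mu\mathbf 1+\epsilon\Sigma q/\sqrt{q^{\mathrm T}\Sigma q}$ is always nonnegative.

It is useful to split $\theta$ into layers. Let $B_0=\emptyset$ and $B_1=\{0\}$. Obtain $B_{j+1}$ by adding to the integer interval $B_j$ whichever of its two neighbors has the smaller value of $\theta$, breaking ties arbitrarily. Let $v_j$ be the value of $\theta$ at the $j$th point added, and put $v_0=0$ and $\eta_j=v_{j+1}-v_j\ge0$. Then $|B_j|=j$, $v_j\to\theta_\infty$, and

$$q_t(S)=\sum_{j\ge0}\eta_j\mathbf 1\{t\in U_j(S)\},\qquad U_j(S)=\mathbb Z\setminus(S+B_j). \tag{3}$$

### 2.2. Evenly Spaced Schedules

For $S\subseteq\mathbb Z$, let $M(S)$ and $Q(S)$ be the long-run averages over $t$ of $q_t$ and of $\sum_k\gamma_kq_tq_{t+k}$. By (1),

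$$Q(S)=\sum_Lw_L\operatorname{avg}_t(q_{t+1}+\dots+q_{t+L})^2\ge\Gamma M(S)^2. \tag{4}$$

We list the setups as $\dots<t_0<t_1<\cdots$, call $t_{i+1}-t_i$ a *gap*, and write $\langle\cdot\rangle$ for the average over $i$.

The *evenly spaced schedule* of frequency $\rho\in(0,1]$ is

$$S_\rho=\{\lfloor i/\rho\rfloor:i\in\mathbb Z\}.$$

It is a *fixed cycle* if $1/\rho$ is an integer, and it is periodic exactly when $\rho$ is rational. We also set $S_0=\emptyset$, which counts as periodic. Write $M(\rho)=M(S_\rho)$, $Q(\rho)=Q(S_\rho)$ and

$$J(\rho)=c\rho+\mu M(\rho)+\kappa\sqrt{Q(\rho)}.$$

Fix $n\ge1$, and define

$$v=v_{n+1},\qquad f_a=(v-\theta(a))_+,\qquad F=\sum_af_a,\qquad \Phi(d)=\sum_{a,b}f_af_b\gamma_{d+a-b}.$$

The sequence $f$ is supported on $B_n$. Let $\omega_L=\Phi(L-1)-2\Phi(L)+\Phi(L+1)$.

LEMMA 1. *For $1/(n+1)\le\rho\le1/n$, we have $M(\rho)=v-F\rho$ and*

$$Q(\rho)=\Gamma v^2-2\Gamma vF\rho+\rho\sum_{s\in\mathbb Z}\langle\Phi(t_{i+s}-t_i)\rangle. \tag{5}$$

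*Moreover, $\omega_L\ge0$ for $L>n$, $\sum_{L>n}\omega_LL^2<\infty$, and*

$$Q(\rho)=\Gamma v^2+(\Phi(0)-2\Gamma vF)\rho+2\sum_{L>n}\omega_L\sum_{s\ge1}(L\rho-s)_+. \tag{6}$$

PROOF. Every gap is $n$ or $n+1$. Thus the sets $t_i+B_n$ are disjoint and the sets $t_i+B_{n+1}$ cover $\mathbb Z$. Hence $q_t=v-\sum_if_{t-t_i}$, which gives $M(\rho)$ and (5).

For $d\ge n-1$, every lag $d+a-b$ contributing to $\Phi(d)$ is nonnegative. So $\Phi$ is convex and summable on this range. As in (1), this gives the claims about $\omega_L$, and $\Phi(d)=\sum_{L>n}\omega_L(L-d)_+$ for $d\ge n$.

For $s\ge1$, the distance $t_{i+s}-t_i$ takes at most two consecutive integer values and has mean $s/\rho$. Therefore $\langle(L-t_{i+s}+t_i)_+\rangle=(L-s/\rho)_+$, and (6) follows. □

The series in (6) converges uniformly, so $J$ is continuous on $(0,1]$. By (3), $M(\rho)=\sum_j\eta_j(1-j\rho)_+$, which tends to $\theta_\infty$ as $\rho\to0$. Since $\Gamma M^2\le Q\le\Gamma\theta_\infty^2$, the function $J$ is also continuous at $0$, where it may be infinite. It therefore attains a minimum $J^*$ on $[0,1]$.

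### 2.3. Reduction to a Single Frequency

We show that even spacing minimizes the interaction between any two layers in (3). Following Hubbard (1978), we use the fact that $\langle t_{i+s}-t_i\rangle$ depends only on the frequency. The new difficulty is that the intervals $t_i+B_k$ may overlap.

LEMMA 2. *Let $0\le j\le k$ and $L\ge1$, and put $K(x)=(L-|x|)_+$. For a nonempty periodic schedule $S$, let $H(S)$ be the sum of $K(x-z)$ over $x\in U_k(S)$ in one repetition of $S$ and all $z\in U_j(S)$, divided by the number of setups in a repetition. If $S$ has frequency $\rho$, then $H(S)\ge H(S_\rho)$.*

PROOF. The density of $U_k(S)$ is at least $(1-k\rho)_+$, with equality for $S_\rho$. Since $\sum_xK(x)=L^2$, this settles the case $j=0$. If $k>1/\rho$, then $H(S_\rho)=0$. We may therefore assume $1\le j\le k\le1/\rho$.

*Step 1: Short gaps.* A gap of length at most $j$ contains no point of $U_j$, and hence none of $U_k$. Lengthening every shorter gap to $j$ thus creates no such points and brings no two of them closer. So $H$ does not increase. From now on, all gaps are at least $j$, and the mean gap is some $\ell\ge1/\rho$.

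*Step 2: A linear expression.* The blocks $t_i+B_j$ are now disjoint. Put $\varphi(x)=\sum_{z\in S+B_j}K(x-z)$. Then $\sum_{z\in U_j}K(x-z)=L^2-\varphi(x)$, and the sum of this quantity over all $x$ is $L^2(\ell-j)$ per setup.

Partition $S+B_k$ into intervals $t_i+A_i$ with $B_j\subseteq A_i\subseteq B_k$. To do so, assign a point between blocks $i$ and $i+1$ to $i$ if it lies in $t_i+B_k$, and to $i+1$ otherwise. We obtain

$$H(S)=L^2(\ell-j)-\Big\langle\sum_{a\in A_i}\big(L^2-\varphi(t_i+a)\big)\Big\rangle. \tag{7}$$

Define reference positions $e_s=\operatorname{sgn}(s)\lfloor|s|/\rho\rfloor$. They satisfy $e_{s+1}-e_s\ge k$. For $a\in B_k$, let

$$R(a)=\{(s,b)\in\mathbb Z\times B_j:|e_s+b-a|<L\},$$

$$\hat\varphi_i(a)=\sum_{(s,b)\in R(a)}\big[L-\operatorname{sgn}(e_s+b-a)\,(t_{i+s}-t_i+b-a)\big].$$

For $s\ne0$, the sign in this sum is $\operatorname{sgn}(s)$. If $a\in A_i$, then $t_i+a$ lies after block $i-1$ and before block $i+1$. Each bracket then equals $L-|t_{i+s}-t_i+b-a|$, so

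$$\hat\varphi_i(a)\le\varphi(t_i+a)\qquad\text{for }a\in A_i. \tag{8}$$

*Step 3: Overlaps.* We claim that

$$\sum_{a\in B_k\setminus A_i}\big(L^2-\hat\varphi_i(a)\big)\ge0. \tag{9}$$

By reflection, it suffices to treat the points of $B_k$ to the right of $A_i$. Write them as $a=a_0+d$ with $0\le d<D$, where $a_0=\max A_i+1$.

For pairs $(s,b)\in R(a)$ with $s\le0$, the sign is $-1$, and the positions $t_{i+s}-t_i+b$ are distinct integers below $a_0$. These pairs contribute at most $\sum_{z<a_0}K(a-z)$ to $\hat\varphi_i(a)$.

For pairs with $s\ge1$, the reference positions $e_s+b$ are distinct integers in $[a_0+D,\,a+L)$. There are thus at most $N=K(D-d)$ such pairs. Their actual positions $t_{i+s}-t_i+b$ are distinct integers not below $a_0$. They therefore contribute at most

$$\sum_{u=0}^{N-1}(L+d-u)=\sum_{z\ge a_0+D}K(a-z)+DK(D-d),$$

where we use that every term on the left is positive. Combining the two bounds gives

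$$L^2-\hat\varphi_i(a_0+d)\ge\sum_{d'=0}^{D-1}K(d-d')-DK(D-d).$$

The sum on the right is at least $\sum_{u=1}^DK(u)$, because the $u$th smallest of the distances $|d-d'|$ is less than $u$. Summing over $d$ proves (9).

*Step 4: Comparison.* From (7)–(9),

$$H(S)\ge L^2(\ell-j-k)+\sum_{a\in B_k}\langle\hat\varphi_i(a)\rangle=:\Psi(\ell).$$

Since $\langle t_{i+s}-t_i\rangle=s\ell$, the function $\Psi$ depends only on $\ell$. It is affine, with slope $L^2-\sum_a\sum_{(s,b)\in R(a)}|s|$.

The part of this double sum with $s\ge1$ counts the quadruples $(a,s,b,u)$ with $(s,b)\in R(a)$ and $0\le u<s$. Map each quadruple to

$$(x,z)=(a-uk,\ b+(s-u)k).$$

The map is injective, because the translates of $B_k$ by multiples of $k$ are disjoint. Its images satisfy $x\le\max B_k<z$ and $z-x\le e_s+b-a<L$. There are $L(L-1)/2$ such pairs. The same bound holds for $s\le-1$, so $\Psi$ is increasing.

Finally, consider $S_\rho$. Here $A_i=B_k$, and each actual distance $|t_{i+s}-t_i+b-a|$ exceeds $|e_s+b-a|$ by $0$ or $1$. It is therefore at most $L$ on $R(a)$ and at least $L$ off $R(a)$. So (8) is an equality, and $H(S_\rho)=\Psi(1/\rho)\le\Psi(\ell)\le H(S)$. □

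THEOREM 1. *Let $\gamma$ be summable and convex.*

*(1) Every nonempty periodic schedule $S$ of frequency $\rho$ satisfies $M(S)\ge M(\rho)$ and $Q(S)\ge Q(\rho)$. The function $Q(\rho)$ is nonincreasing.*

*(2) If $S_T\subseteq\{1,\dots,T\}$ and $|S_T|/T\to\rho$ along a sequence of horizons, then $\liminf C_T(S_T)/T\ge J(\rho)$ along that sequence.*

*(3) We have $\lim_{T\to\infty}\min_SC_T(S)/T=J^*$, and the limit is attained by an evenly spaced schedule.*

PROOF. By (1) and (3), $M(S)$ is a nonnegative combination of the densities of the sets $U_j(S)$, and $Q(S)$ is a nonnegative combination of the quantities $\rho H(S)$ of Lemma 2. This gives both inequalities in part (1).

For rational $\rho<\rho'$, add setups periodically to $S_\rho$ until its frequency is $\rho'$. No unit cost increases, so the new schedule $S$ satisfies $Q(\rho')\le Q(S)\le Q(\rho)$. Monotonicity follows by continuity.

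For part (2), first let $\rho=0$. For each $j$, we have $q_t\ge v_{j+1}$ in all but at most $j|S_T|=o(T)$ periods. The lower limit is thus at least $(\mu+\kappa\sqrt\Gamma)v_{j+1}$, which tends to $J(0)$.

Now let $\rho>0$. Choose a finite $\bar v$ so large that replacing $\theta$ by $\min\{\theta,\bar v\}$ leaves $J$ unchanged near $\rho$. Making this replacement, and extending $S_T$ periodically to $S_T+T\mathbb Z$, can only lower the unit costs. For the extended schedule, the covariance terms between $\{1,\dots,T\}$ and its complement total at most

$$\bar v^2\sum_k\min\{|k|,T\}\gamma_k=o(T).$$

Part (1) and the continuity of $J$ now give the claim.

For part (3), the lower bound follows from part (2) by passing to subsequences. For $\rho>0$, restricting $1+S_\rho$ to $\{1,\dots,T\}$ changes the unit costs only after the last setup, and they remain bounded there. The cost per period therefore tends to $J(\rho)$. For $\rho=0$, use the empty schedule. □

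We call a schedule *optimal* if its long-run cost per period is $J^*$.

## 3. Fixed and Periodic Cycles

### 3.1. Completely Monotone Autocovariances

We call $\gamma$ *completely monotone* if $\gamma_k=\int_{[0,1)}r^{|k|}\,d\nu(r)$ for a finite nonnegative measure $\nu$, with $0^0=1$. Such sequences are convex. They cover uncorrelated demand, AR(1) demand with a positive coefficient, and sums of independent processes of these kinds.

Write $m_n=M(1/n)$ and $Q_n=Q(1/n)$. The following inequality is linear in $\gamma$, so it can be proved for one value of $r$ at a time.

LEMMA 3. *Let $\gamma$ be summable and completely monotone, and let $\theta(0)>0$. If $\rho=x/n+(1-x)/(n+1)$ with $0\le x\le1$, then*

$$Q(\rho)\ge\big(xm_n+(1-x)m_{n+1}\big)\Big(x\frac{Q_n}{m_n}+(1-x)\frac{Q_{n+1}}{m_{n+1}}\Big). \tag{10}$$

PROOF. By linearity and continuity, we may take $\gamma_k=r^{|k|}$ with $r=e^{-2\alpha}$ and $\alpha>0$. Scale $\theta$ so that $v=1$. Put

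$$\sigma_j=\frac{\sinh j\alpha}{\sinh\alpha},\qquad \zeta_n=\coth n\alpha,\qquad \Delta=\zeta_n-\zeta_{n+1}=\frac1{\sigma_{n+1}\sinh n\alpha}.$$

Convexity of $\sinh$ shows that $\sigma_{j+1}-\sigma_j\ge1$ and that $\sigma_j/j$ is nondecreasing.

The right side of (10) equals

$$xQ_n+(1-x)Q_{n+1}-x(1-x)(m_{n+1}-m_n)\Big(\frac{Q_{n+1}}{m_{n+1}}-\frac{Q_n}{m_n}\Big).$$

Since $m_{n+1}-m_n=F/(n(n+1))$, it suffices to prove

$$xQ_n+(1-x)Q_{n+1}-Q(\rho)\le x(1-x)\frac{F^2\Delta}{n(n+1)} \tag{11}$$

and

$$\frac{Q_{n+1}}{m_{n+1}}-\frac{Q_n}{m_n}\ge F\Delta. \tag{12}$$

For $d\ge n$, we have $\Phi(d)=Wr^d$, where $W=(\sum_af_ar^a)(\sum_af_ar^{-a})$. Hence (5) becomes

$$Q(\rho)=\Gamma+(\Phi(0)-2\Gamma F-W)\rho+WI(\rho),\qquad I(\rho)=\rho\sum_s\langle r^{|t_{i+s}-t_i|}\rangle. \tag{13}$$

In particular, $I(1/n)=\zeta_n/n$.

*Step 1: Two bounds on $W$.* We have $f=\sum_{j=0}^n\eta_j\mathbf 1_{B_j}$ and $\sum_{j=0}^n\eta_j=1$. Regard $j$ as a random variable with probabilities $\eta_j$, so that $F=\mathbb Ej$. Let

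$$X_j=\sum_{a\in B_j}r^a,\qquad X'_j=\sum_{a\in B_j}r^{-a}.$$

Then $W=\mathbb EX_j\,\mathbb EX'_j$ and $X_jX'_j=\sigma_j^2$. If $1\le j\le k\le n$ and $\bar a$ is the midpoint of $B_k$, then

$$\tfrac12(X_jX'_k+X_kX'_j)=\sigma_k\sum_{a\in B_j}\cosh 2\alpha(a-\bar a)\le jk\,\frac{\sigma_{n+1}}{n+1}\cosh n\alpha.$$

The final bound is trivial for $j=0$. Averaging over two independent indices gives

$$W\le\frac{F^2\zeta_n}{(n+1)\Delta}. \tag{14}$$

The Cauchy–Schwarz inequality on $B_k\setminus B_j$ gives $(X_k-X_j)(X'_k-X'_j)\ge(k-j)^2$. Averaging again yields $\operatorname{Cov}(X_j,X'_j)\ge\operatorname{Var}j$, that is,

$$W\le\mathbb E\sigma_j^2-\operatorname{Var}j. \tag{15}$$

*Step 2: Proof of (11).* For $N$ consecutive setups, let $Z=(r^{|t_i-t_{i'}|})_{i,i'}$ and $r_i=r^{t_{i+1}-t_i}$. The standard formula for the inverse of an AR(1) covariance matrix is

$$y^{\mathrm T}Z^{-1}y=y_1^2+\sum_{i<N}\frac{(y_{i+1}-r_iy_i)^2}{1-r_i^2}.$$

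It gives $\mathbf 1^{\mathrm T}Z^{-1}\mathbf 1=1+\sum_{i<N}\tanh\alpha(t_{i+1}-t_i)$, an identity also found in Leinster and Willerton (2013). By Cauchy–Schwarz, $\mathbf 1^{\mathrm T}Z\mathbf 1\ge N^2/(\mathbf 1^{\mathrm T}Z^{-1}\mathbf 1)$.

Gaps of lengths $n$ and $n+1$ occur at rates $\rho_1=x/n$ and $\rho_2=(1-x)/(n+1)$ per period. Letting $N\to\infty$ gives

$$I(\rho)\ge\frac{(\rho_1+\rho_2)^2}{\rho_1/\zeta_n+\rho_2/\zeta_{n+1}}.$$

Since $n\zeta_n$ increases with $n$, it follows that

$$\rho_1\zeta_n+\rho_2\zeta_{n+1}-I(\rho)\le\frac{x(1-x)\Delta^2}{x(n+1)\zeta_{n+1}+(1-x)n\zeta_n}\le\frac{x(1-x)\Delta^2}{n\zeta_n}.$$

Multiplying by $W$ and using (13) and (14) proves (11).

*Step 3: Proof of (12).* Let $P_n=n(\Gamma m_n-Q_n)$ and $Y=P_n/(n-F)=\Gamma-Q_n/m_n$. By (13), $P_{n+1}=P_n+W\Delta$. Therefore

$$\frac{Q_{n+1}}{m_{n+1}}-\frac{Q_n}{m_n}=\frac{Y-W\Delta}{n+1-F}. \tag{16}$$

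For the fixed cycle of length $n$, the number $Y$ is the average of $\psi(t)=\sum_s\gamma_{t-s}(1-q_s)$ with weights $q_t$. Summing geometric series gives

$$\psi(t)=\frac1{\sinh n\alpha}\,\mathbb E\sum_{a\in B_j}\cosh\alpha(2d_a-n),\qquad d_a=(t-a)\bmod n.$$

The $j$ numbers $2d_a-n$ are at least $2$ apart. Pair the $i$th smallest with the $i$th largest, and use $\cosh y+\cosh y'\ge2\cosh((y-y')/2)$. This shows that the inner sum is at least $\sum_{i=1}^j\cosh\alpha(j+1-2i)=\sigma_j$. Hence $Y\ge\Delta\sigma_{n+1}\mathbb E\sigma_j$. With (15), we obtain

$$\frac{Y-W\Delta}{\Delta}\ge\mathbb E[\sigma_j(\sigma_{n+1}-\sigma_j)]+\operatorname{Var}j\ge\mathbb E[j(n+1-j)]+\operatorname{Var}j=F(n+1-F).$$

Substituting in (16) proves (12). □

THEOREM 2. *If $\gamma$ is summable and completely monotone, then a fixed cycle or the empty schedule is optimal. For LS-NB and LS-B, a fixed cycle is optimal.*

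PROOF. Applying Cauchy–Schwarz to the right side of (10) gives

$$\sqrt{Q(\rho)}\ge x\sqrt{Q_n}+(1-x)\sqrt{Q_{n+1}}.$$

This extends to $\theta(0)=0$ by adding a constant to $\theta$ and letting it tend to zero. The other terms of $J$ are affine on $[1/(n+1),1/n]$, so $J$ is minimized over this interval at an endpoint. Now apply Theorem 1, noting that $J(0)=\infty$ for LS-NB and LS-B. □

For LS-NB, Theorem 2 gives a robust economic order interval. Here $m_n=p+h(n-1)/2$, and the optimal interval $n$ minimizes

$$\frac cn+\mu m_n+\kappa\Big(\Gamma m_n^2+h^2\sum_{k\in\mathbb Z}\gamma_k\Big[\frac{n^2-1}{12}-\frac{\bar k(n-\bar k)}2\Big]\Big)^{1/2},\qquad \bar k=k\bmod n.$$

The bracket is the autocovariance of the sequence $t\bmod n$ at lag $k$.

Theorem 2 fails for the parametric subproblems of Zhang et al. (2016), whose long-run objective is $c\rho+\mu M(\rho)+\lambda Q(\rho)$ with $\lambda>0$. To see this, note first that $Q$ is convex on $(0,1]$. Indeed, Theorem 1 applies to schedules that alternate long stretches of two evenly spaced schedules. For LS-NB with $\gamma_k=r^{|k|}$ and $0<r<1$, every $\omega_L$ in (6) is positive. Thus $\mu M+\lambda Q$ is strictly convex and decreasing, and *every* $\rho\in(0,1)$ is the unique minimizer for some $c>0$. This is the behavior described by Bak and Bruinsma (1982).

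### 3.2. Rapidly Decaying Autocovariances

For general convex $\gamma$, the corners of $Q$ in (6) compete with the concavity of the square root. The next result compares the two effects near an irrational frequency. Rational approximations are used in a similar spirit by Głodkowski and Miękisz (2024) to prove instability of nonperiodic ground states.

THEOREM 3. *Let $\gamma$ be summable and convex.*

*(1) If $\gamma_k=o(k^{-2})$, then a periodic evenly spaced schedule is optimal.*

*(2) If $\gamma_k=0$ for all $k>b$, where $b\ge1$, then some optimal schedule is empty, is a fixed cycle, or repeats after at most $2b-1$ periods.*

PROOF. Suppose that $J$ has an irrational minimizer $\rho\in(1/(n+1),1/n)$. Then $F>0$, since otherwise $J$ is strictly increasing on this interval. Hence $v>0$ and $Q(\rho)>0$.

Put $\xi=(\mu F-c)/\kappa$. If $\xi=0$, then $J-\kappa\sqrt Q$ is constant on the interval. Since $Q$ is nonincreasing, $1/n$ is then also a minimizer.

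Suppose that $\xi\ne0$. For small $\delta>0$, optimality gives $\sqrt{Q(\rho\pm\delta)}\ge\sqrt{Q(\rho)}\pm\xi\delta\ge0$. Squaring, adding and using (6), we obtain

$$\xi^2\delta^2\le\sum_{L>n}\omega_LL\sum_{s\ge1}\big(\delta-|\rho-s/L|\big)_+. \tag{17}$$

By Dirichlet's theorem, there are fractions $u/u'$ for which $\delta=|\rho-u/u'|$ is arbitrarily small and less than $(u')^{-2}$. A fraction $s/L$ that contributes to (17) differs from $u/u'$. Hence $1/(Lu')<2\delta$, and so $L>L_0:=1/(2\sqrt\delta)$. For each $L$, at most $2L\delta+1$ values of $s$ contribute. The right side of (17) is therefore at most

$$2\delta^2\sum_{L>L_0}\omega_LL^2+\delta\sum_{L>L_0}\omega_LL.$$

The first term is $o(\delta^2)$ by Lemma 1. The sum in the second term is at most $2\Phi(\lfloor L_0/2\rfloor)=o(L_0^{-2})=o(\delta)$. This contradicts (17) and proves part (1).

For part (2), we have $\Phi(d)=0$ for $d\ge n+b$, so $\omega_L=0$ for $L>n+b$. Thus $Q$ is piecewise affine on $[1/(n+1),1/n]$, and $J$ is concave on each piece. Its minimum is attained at an endpoint or at a corner $s/L$. An interior corner requires $sn<L<s(n+1)$, and hence $L\ge2n+1$. Together with $L\le n+b$, this gives $L\le2b-1$. □

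For convex $\gamma$, part (2) settles the two banded cases of Zhang et al. (2016). With a tri-diagonal $\Sigma$, a fixed cycle or no production is optimal. With a five-diagonal $\Sigma$, the only further candidate alternates gaps of one and two periods.

## 4. Counterexamples

### 4.1. Five-Diagonal Covariance Matrices

The further candidate can be strictly best. Take LS-NB with $p=0$, $h=\mu=\kappa=1$, $c=4.2$ and $\gamma_k=(3-|k|)_+$. Formula (4) gives the following values.

| Gaps | $\rho$ | $M(\rho)$ | $Q(\rho)$ | $J(\rho)$ |
|---|---|---|---|---|
| $1,1,\dots$ | $1$ | $0$ | $0$ | $4.200$ |
| $1,2,1,2,\dots$ | $2/3$ | $1/3$ | $1$ | $4.133$ |
| $2,2,\dots$ | $1/2$ | $1/2$ | $5/2$ | $4.181$ |

For $n\ge3$, (4) gives $J(1/n)\ge4.2/n+2(n-1)\ge5.4$. Thus convexity cannot replace complete monotonicity in Theorem 2.

Convexity itself cannot be dropped from Theorem 1(1). Take LS-LS with $p=0$ and $h=\pi=1$. Let $(\gamma_0,\gamma_1,\gamma_2)=(2,0,1)$, with all later terms zero. The fixed cycle of length two has $Q=2$. The schedule $\{0,1\}+4\mathbb Z$ has the same frequency and $Q=1$.

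### 4.2. An Instance with No Periodic Optimum

Let $g=(\sqrt5-1)/2$. Write $\|x\|$ for the distance from $x$ to the nearest integer, and let $u(x)=\|x\|(1-\|x\|)$. The number of setups of $S_\rho$ in $L$ consecutive periods is $\lfloor L\rho\rfloor$ or $\lceil L\rho\rceil$, with mean $L\rho$. Its variance is therefore $u(L\rho)$.

LEMMA 4. *There are weights $w_L\ge0$ and constants $\beta,c_0>0$ such that (1) gives $\gamma_k=O(k^{-2})$, and $V(\rho)=\sum_Lw_Lu(L\rho)$ satisfies*

$$V(\rho)\ge V(g)-\beta(\rho-g)+c_0(\rho-g)^2\qquad\text{for }\tfrac12\le\rho\le1.$$

PROOF. Let $L_1=L_2=1,L_3=2,\dots$ be the Fibonacci numbers. We use the identities

$$L_kg-L_{k-1}=-(-g)^k,\qquad L_{k+1}g^k+L_kg^{k+1}=1,\qquad L_{k+1}L_{k-1}-L_k^2=(-1)^k.$$

For large $k$, define

$$V_k(\rho)=L_{k+1}u(L_k\rho)+\tau_kL_ku(L_{k+1}\rho).$$

Its derivative at $g$ is $\pm L_kL_{k+1}[(1-2g^k)-\tau_k(1-2g^{k+1})]$. Choose $\tau_k$ so that this equals $-4$. Then $\tau_k\to1$ and $V_k(g)\to1$. Put

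$$G_k(\rho)=V_k(\rho)-V_k(g)+4(\rho-g).$$

The function $u(x)+x^2$ interpolates $x^2$ linearly between integers, so it is convex. Hence, for an absolute constant $C$,

$$G_k(\rho)\ge-CL_k^3(\rho-g)^2. \tag{18}$$

We next show that, for large $k$ and $\rho\in[1/2,1]$,

$$|\rho-g|\ge5L_k^{-2}\quad\Longrightarrow\quad G_k(\rho)\ge\tfrac14. \tag{19}$$

Suppose that $G_k(\rho)<1/4$. Then $V_k(\rho)<V_k(g)+1/4+4(g-1/2)<1.8$. Since $u(x)\ge\|x\|/2$, both $\|L_k\rho\|$ and $\|L_{k+1}\rho\|$ are less than $4/L_k$. The factors $1-\|\cdot\|$ in $V_k(\rho)$ are thus uniformly close to $1$, and

$$L_{k+1}\|L_k\rho\|+L_k\|L_{k+1}\rho\|<2.$$

Let $i$ and $i'$ be the integers nearest to $L_k\rho$ and $L_{k+1}\rho$. The last inequality gives $|L_{k+1}i-L_ki'|\le1$. By the third Fibonacci identity, $i\equiv0$ or $\pm L_{k-1}\pmod{L_k}$.

Since $|\rho-i/L_k|<4L_k^{-2}$ and $1-g<1/2$, the fraction $i/L_k$ is either $1$ or $L_{k-1}/L_k$. In the first case, $G_k(\rho)\ge4(1-g)-1-o(1)>1/4$, a contradiction. In the second case, $|\rho-g|<4L_k^{-2}+g^k/L_k\le5L_k^{-2}$. This proves (19).

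Choose $k_0$ so large that $\tau_k>0$, (18) and (19) hold for all $k\ge k_0$, and $C\sum_{k\ge k_0}L_k^{-1}\le1/3200$. Define

$$V=\sum_{k\ge k_0}L_k^{-4}V_k,\qquad \beta=4\sum_{k\ge k_0}L_k^{-4}.$$

The resulting weights are supported on Fibonacci numbers and satisfy $w_{L_k}=O(L_k^{-3})$. Hence $\gamma_t\le\sum_{L>t}w_LL=O(t^{-2})$.

It remains to bound

$$G(\rho):=V(\rho)-V(g)+\beta(\rho-g)=\sum_{k\ge k_0}L_k^{-4}G_k(\rho).$$

Let $\delta=|\rho-g|>0$, and let $k\ge k_0$ be the least index with $\delta\ge5L_k^{-2}$. By (19), the term with index $k$ is at least $L_k^{-4}/4$, and all later terms are positive. If $k=k_0$, then $G(\rho)\ge L_{k_0}^{-4}\delta^2/4$. Otherwise $\delta<5L_{k-1}^{-2}\le20L_k^{-2}$. Applying (18) to the earlier terms then gives $G(\rho)\ge\delta^2/1600-\delta^2/3200$. □

THEOREM 4. *For each of LS-NB, LS-B and LS-LS, there is a stationary instance with a convex autocovariance $\gamma_k=O(k^{-2})$ in which $g=(\sqrt5-1)/2$ is the only minimizer of $J$. In this instance, $S_g$ is optimal and no periodic schedule is optimal.*

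PROOF. Take $\gamma$ from Lemma 4 and set $h=\kappa=1$. Set $\pi=2$ for LS-B and $\pi=p+2$ for LS-LS. In all three models, $(v_1,v_2,v_3)=(p,p+1,p+2)$.

For $\rho\in[1/2,1]$, the unit cost is $p$ in setup periods and $p+1$ otherwise. By (4),

$$M(\rho)=p+1-\rho,\qquad Q(\rho)=\Gamma(p+1-\rho)^2+V(\rho).$$

Let $N=\sqrt{Q(g)}$ and $\xi=(2\Gamma(p+1-g)+\beta)/(2N)$. As $p\to\infty$, we have $\xi\to\sqrt\Gamma$. Fix $p$ so large that $\xi^2<\Gamma+c_0$. For $\rho\in[1/2,1]$ with $\rho\ne g$, Lemma 4 gives

$$Q(\rho)\ge N^2-2N\xi(\rho-g)+(\Gamma+c_0)(\rho-g)^2>\big(N-\xi(\rho-g)\big)^2.$$

Set $\mu=\xi$ and $c=2\xi$. For these values of $\rho$,

$$J(\rho)=\xi(p+1)+\xi\rho+\sqrt{Q(\rho)}>J(g).$$

For $\rho<1/2$, (3) gives $M(\rho)\ge p+(1-\rho)+(1-2\rho)$, and Theorem 1 gives $Q(\rho)\ge Q(1/2)$. Hence

$$J(\rho)\ge J(1/2)+\xi(1/2-\rho)>J(g).$$

Thus $g$ is the only minimizer. A periodic schedule has a rational frequency, so by Theorem 1 its long-run cost exceeds $J(g)$. □

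## 5. Conclusion

For stationary data with a summable convex autocovariance, the long-run DRM is solved by choosing one frequency and spacing the setups evenly. Complete monotonicity guarantees that a fixed cycle, or no production, is optimal. Decay faster than $k^{-2}$ guarantees a periodic optimum, and this rate cannot be weakened to $O(k^{-2})$.

Two questions remain. Our results determine the finite-horizon optimum only up to $o(T)$, and the structure of exact finite-horizon solutions is open. It would also be useful to know the largest relative loss from insisting on a fixed cycle when $\gamma$ is convex. The first example of section 4.1 shows that this loss can exceed 1%.

## References

Altman, E., B. Gaujal, A. Hordijk. 2000. Multimodularity, convexity, and optimization properties. *Math. Oper. Res.* **25**(2): 324–347.

Anily, S., C. A. Glass, R. Hassin. 1998. The scheduling of maintenance service. *Discrete Appl. Math.* **82**: 27–42.

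Bak, P., R. Bruinsma. 1982. One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* **49**: 249–251.

Giuliani, A., J. L. Lebowitz, E. H. Lieb. 2006. Ising models with long-range antiferromagnetic and short-range ferromagnetic interactions. *Phys. Rev. B* **74**: 064420.

Głodkowski, D., J. Miękisz. 2024. On non-stability of one-dimensional non-periodic ground states. arXiv:2401.11594.

Hajek, B. 1985. Extremal splittings of point processes. *Math. Oper. Res.* **10**(4): 543–556.

Harris, F. W. 1913. How many parts to make at once. *Factory, The Magazine of Management* **10**(2): 135–136, 152.

Hedenstierna, C. P. T., S. M. Disney. 2016. Inventory performance under staggered deliveries and autocorrelated demand. *Eur. J. Oper. Res.* **249**(3): 1082–1091.

Hubbard, J. 1978. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* **17**: 494–505.

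Jędrzejewski, J., J. Miękisz. 2000. Ground states of lattice gases with "almost" convex repulsive interactions. *J. Stat. Phys.* **98**: 589–620.

Leinster, T., S. Willerton. 2013. On the asymptotic magnitude of subsets of Euclidean space. *Geom. Dedicata* **164**: 287–310.

Pokrovsky, V. L., G. V. Uimin. 1978. On the properties of monolayers of adsorbed atoms. *J. Phys. C* **11**: 3535–3549.

Pólya, G. 1949. Remarks on characteristic functions. *Proc. Berkeley Symposium on Mathematical Statistics and Probability*, 115–123.

Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Sci.* **5**(1): 89–96.

Zhang, Y., Z.-J. M. Shen, S. Song. 2016. Distributionally robust optimization of two-stage lot-sizing problems. *Prod. Oper. Manag.* **25**(12): 2116–2131.
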